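\documentclass[11pt]{article}
\usepackage{algorithm,algorithmic}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{natbib,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\renewcommand{\cite}{\citep}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\A}{\mat{A}}\newcommand{\B}{\mat{B}}\newcommand{\D}{\mat{D}}
\newcommand{\E}{\mat{E}}\newcommand{\F}{\mat{F}}\newcommand{\G}{\mat{G}}
\newcommand{\I}{\mat{I}}\newcommand{\M}{\mat{M}}\newcommand{\Q}{\mat{Q}}
\newcommand{\U}{\mat{U}}\newcommand{\V}{\mat{V}}\newcommand{\W}{\mat{W}}
\newcommand{\X}{\mat{X}}\newcommand{\Y}{\mat{Y}}\newcommand{\Z}{\mat{Z}}
\renewcommand{\S}{\mat{S}}\renewcommand{\P}{\mat{P}}\newcommand{\RR}{\mat{R}}
\newcommand{\Ah}{\widehat{\A}}\newcommand{\Bh}{\widehat{\B}}\newcommand{\Sh}{\widehat{\S}}
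\newcommand{\Vh}{\widehat{\V}}\newcommand{\Lh}{\widehat{\Lambda}}\newcommand{\lh}{\widehat{\lambda}}
\newcommand{\Sig}{\mat{\Sigma}}
\newcommand{\va}{\mat{a}}\newcommand{\vb}{\mat{b}}\newcommand{\e}{\mat{e}}
\newcommand{\f}{\mat{f}}\newcommand{\h}{\mat{h}}\newcommand{\m}{\mat{m}}
\newcommand{\s}{\mat{s}}\renewcommand{\u}{\mat{u}}\renewcommand{\v}{\mat{v}}
\newcommand{\w}{\mat{w}}\newcommand{\x}{\mat{x}}\newcommand{\y}{\mat{y}}
\newcommand{\R}{\mathbb{R}}\newcommand{\Ex}{\mathbb{E}}\newcommand{\N}{\mathcal{N}}
\newcommand{\Dcal}{\mathcal{D}}\newcommand{\Ecal}{\mathcal{E}}\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}\newcommand{\trans}{^{\top}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\defeq}{\stackrel{\mathrm{def}}{=}}

\title{Sample-Optimal Private Algorithms for Generalized Eigenvector Computation and Canonical Correlation Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

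\begin{document}
\maketitle

\begin{abstract}
We study canonical correlation analysis (CCA) and the top-$k$ generalized eigenvector problem under $(\eps,\delta)$-differential privacy. The standard route to both problems whitens the data, and private whitening in $d$ dimensions is known to require about $d^{3/2}$ samples.

We show that this cost can be avoided and determine the true one. For sub-Gaussian data with arbitrary unknown covariance, we give a polynomial time algorithm that reaches relative accuracy $\alpha$ from
\[
\widetilde O\Big(\frac{d}{\alpha^2}+\frac{d\sqrt k}{\alpha\eps}\Big)
\]
samples, and we prove a lower bound that matches up to logarithmic factors. The algorithm needs no eigengap and no warm start. Its sample size does not depend, even logarithmically, on condition numbers or on the spread of the top $k$ eigenvalues. When there is a gap, we obtain the minimax rate of private CCA as a function of the $k$-th and $(k+1)$-th canonical correlations.

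Our main tool is a private black box linear system solver. It lets a data set of size $n$ answer about $(\eps n/d)^2$ adaptively chosen products and solves with its covariance matrix, each to constant relative error in the natural norm.
\end{abstract}

\section{Introduction}

Canonical correlation analysis \cite{hotelling} and generalized eigenvectors are often computed from records about people, for instance when genetic measurements are compared with brain images. The resulting vectors are published, so we would like them to reveal little about any one record. Differential privacy \cite{dmns} is the standard way to make this precise.

Let $(\x,\y)$ be a random vector in $\R^{d_1}\times\R^{d_2}$ with covariance blocks $\Sig_{xx},\Sig_{xy},\Sig_{yy}$, and let $\A,\B$ be two covariance matrices. The single feature versions of the two problems are
\[
\max_{\phi\trans\Sig_{xx}\phi=\psi\trans\Sig_{yy}\psi=1}\phi\trans\Sig_{xy}\psi
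\qquad\text{and}\qquad
\max_{\w\ne0}\frac{\w\trans\A\w}{\w\trans\B\w}.
\]
Each turns into principal component analysis (PCA) after whitening, that is, after multiplying by $\Sig_{xx}^{-1/2}$ and $\Sig_{yy}^{-1/2}$, or by $\B^{-1/2}$. \citet{ge} asked whether these matrices are really needed when we want only $k\ll d$ features. Their concern was running time, and they showed that an approximate linear system solver can take the place of whitening.

Under privacy the same question is about the amount of data. Without privacy, $O(d)$ samples estimate a covariance matrix up to a constant factor in every direction. A private estimate of that quality needs $\widetilde\Omega(d^{3/2}/\eps)$ samples, whatever the running time \cite{kms,narayanan}. One can skip whitening and add isotropic noise, but then the error grows polynomially with the condition number. Neither problem is affected by an invertible linear change of coordinates (within each view, for CCA), so such a dependence looks like an artifact. Can we find the top $k$ features privately from a number of samples that is nearly linear in $d$, however the data are conditioned?

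We show that we can, and we find the optimal dependence on $d$, $k$, the accuracy, the gap and $\eps$, up to logarithmic factors. The cost of privacy scales as $d\sqrt k$. It reaches the cost of whitening only when $k$ is comparable to $d$.

\subsection{Our Approach}

As in \citet{ge}, we run the power method, alternately multiplying by $\A$ and solving a system in $\B$. The work lies in making these two operations private and in tolerating the noise that this introduces.

We answer a request for $\M\v$, where $\M$ is a sample covariance $\S$ or its inverse, with Gaussian noise whose covariance is proportional to $\M$ itself. This makes the error independent of conditioning. One record $\x$ changes $\S^{-1}\v$ by about $\S^{-1}\x(\x\trans\S^{-1}\v)/n$. For a normalized $\v$, the scalar $\x\trans\S^{-1}\v$ is typically of constant size. It can be as large as $\sqrt d$ even when $\x$ has ordinary leverage, and that would bring back $d^{3/2}$. We therefore solve a nonlinear system in which these scalars are clipped. A soft count of the records near the clipping threshold certifies that the solution is stable, and one private test at the end checks all the certificates. Privacy in turn implies that the requests are nearly independent of each record, so on random data nothing is ever clipped.

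The worst case analysis of \citet{ge} asks, from a random start, for solves with relative error of order $d^{-1/2}$ or less. These would again cost $d^{3/2}$ samples. To reach accuracy $\alpha$ at the optimal cost, most of our solves must have error near $\sqrt\alpha$, so the errors have to cancel. We expose the cancellation by describing a trajectory of the power method through its small-eigenvalue coordinates at the start and its large-eigenvalue coordinates at the \emph{end}. In this description every propagator is a contraction, whatever the spectrum. A dyadic factorization then reduces the effect of the noise to the norms of matrix Gaussian series. The argument needs no gap, and it loses no power of $k$ or of $\lambda_1/\lambda_k$.

For CCA we use the covariance matrices of $(\x,\y)$ and $(\x,-\y)$. A canonical correlation $\sigma$ becomes the generalized eigenvalue $(1+\sigma)/(1-\sigma)$. Relative accuracy for this pair gives the sharp rate even for correlations close to one.

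\subsection{Previous Work}

Without privacy, \citet{ge} and \citet{azl} give fast algorithms for both problems, and \citet{mali} identify the dependence of the minimax rate of CCA on the canonical correlations. Private CCA was studied by \citet{imtiaz}, and private generalized eigenvectors by \citet{hu}. Both calibrate their noise in the Euclidean norm, so their guarantees are not invariant under rescaling of the features.

Private PCA, the case $\B=\I$, is much better understood. \citet{dttz} and \citet{hp} treat worst case data, the latter through the noisy power method. Rates for random data are given by \citet{lkjo}, \citet{cxz} and \citet{ds}. For a single component, \citet{lko} gave an inefficient gap-free estimator, and efficient gap-free algorithms were found recently \cite{en,gkty}. \citet{blms} estimate covariance eigenvalues privately. In all of these problems the norm that measures the error is public. In ours it is defined by a matrix that we cannot afford to release.

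That difficulty has been overcome for means \cite{bgsuz,bhs,kdh} and for least squares \cite{lko,issp,abmt}. These are the works closest to ours. We take covariance-shaped noise from \citet{bgsuz}. Our leverage filter (Lemma~\ref{lem:weights}) is due to \citet{bhs}, and we reprove it in the form we need. \citet{issp} stabilize a single regression by also filtering residuals, at the price of a $d/\eps^2$ term. We use a Huber loss in its place, a device familiar from private robust statistics \cite{avella}, and we handle long adaptive sequences of systems.

We also rely on propose-test-release \cite{dl}, on the principle that privacy limits overfitting \cite{dfhprr}, and on the score attack \cite{cwz}, which descends from fingerprinting \cite{buv}. The two-sided description of trajectories is the Lyapunov--Perron method \cite{coppel}. The dyadic factorization is the one used in private counting \cite{dnpr}.

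\subsection{Our Results}

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\B^{-1}\A$. The notation $\widetilde O$ hides powers of $\log(n/(\delta\zeta))$, where $\zeta$ is the failure probability. Privacy holds for all inputs, and accuracy holds for independent sub-Gaussian records.

\begin{theorem}[Informal version of Theorems~\ref{thm:main} and~\ref{thm:lower}]
There is a polynomial time $(\eps,\delta)$-private algorithm that uses $\widetilde O(d/\alpha^2+d\sqrt k/(\alpha\eps))$ samples and returns a $k$-dimensional subspace on which $\w\trans\A\w\ge(1-2\alpha)\lambda_k\w\trans\B\w$. If the gap $\rho=1-\lambda_{k+1}/\lambda_k$ is positive, the same subspace has $\sin\theta\le\alpha/\rho$ with the top-$k$ eigenspace in the $\B$-norm. For $k\le d/2$ the sample size is optimal up to logarithmic factors.
\end{theorem}

\begin{table}[h!]
\caption{Sample Size Comparison for Private Generalized Eigenvectors and CCA}
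\begin{center}\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|}\hline
Private covariance estimation first \cite{al,bhs} & $\widetilde O\big(\frac d{\alpha^2}+\frac{d^{3/2}}{\alpha\eps}\big)$\\\hline
This paper, algorithm & $\widetilde O\big(\frac d{\alpha^2}+\frac{d\sqrt k}{\alpha\eps}\big)$\\\hline
This paper, lower bound & $\Omega\big(\frac d{\alpha^2}+\frac{d\sqrt k}{\alpha\eps}\big)$\\\hline
\end{tabular}\end{center}
\end{table}

For CCA, let $d=d_1+d_2$ and let $\sigma_1\ge\sigma_2\ge\cdots$ be the canonical correlations.

\begin{theorem}[Informal version of Theorems~\ref{thm:cca} and~\ref{thm:lower}]
Once $n\ge\widetilde\Omega(d\sqrt k/\eps)$, the top-$k$ canonical subspaces can be estimated privately, in polynomial time, with
\[
\sin\theta\le\frac{\sqrt{(1-\sigma_k)(1-\sigma_{k+1})}}{\sigma_k-\sigma_{k+1}}\cdot
\widetilde O\bigg(\sqrt{\frac dn}+\frac{d\sqrt k}{\eps n}\bigg).
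\]
If $d_1=d_2\ge2k$ and $\delta\le\eps/d$, this is the minimax rate up to logarithmic factors, for every pair $1>\sigma_k>\sigma_{k+1}\ge0$.
\end{theorem}

The case $\B=\I$ gives the corresponding results for top-$k$ PCA (Corollary~\ref{cor:pca}). Even there, we know of no earlier optimal bound for general $k$ that is both gap-free and independent of $\lambda_1/\lambda_k$. The solver behind these results (Theorem~\ref{thm:solver}) is not tied to the power method. It applies to any procedure that accesses covariance matrices through noisy products and solves.

\subsection{Paper Overview}

Sections~\ref{sec:notation} and~\ref{sec:prob} fix the notation, the model and the error metric. Section~\ref{sec:results} describes the solver and the eigenvector algorithm, and Section~\ref{sec:cca} applies them to CCA. Section~\ref{sec:lower} states the lower bound. Appendix~\ref{app:tools} lists the known facts that we use, and Appendix~\ref{app:proofs} contains the proofs.

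\section{Notation}\label{sec:notation}

Matrices and vectors are written in bold. For $\M\succ0$ we put $\norm\u_\M=\sqrt{\u\trans\M\u}$. On matrices, $\norm\cdot$ is the spectral norm and $\norm\cdot_F$ is the Frobenius norm. A standard Gaussian matrix has independent $\N(0,1)$ entries. We write $\theta_\B(\W,\V)$ for the largest principal angle between two column spans in the $\B$ inner product, and $\W^{(j)}$ for the first $j$ columns of $\W$. Throughout, $1\le k\le d$, $\eps\in(0,1]$, $\delta,\zeta\in(0,1/2]$, and
\[
L\defeq\log\frac n{\delta\zeta}.
\]
The letters $C$ and $c$ denote large and small positive constants that depend only on the sub-Gaussian constant $c_0$ below. Running time counts arithmetic operations on real numbers, with Gaussian sampling and matrix decompositions as standard primitives.

\section{Problem Statement}\label{sec:prob}

A data set consists of $n$ records $(\va_i,\vb_i)\in\R^d\times\R^d$. Two data sets are neighbors if they differ in one record. An algorithm is \emph{$(\eps,\delta)$-private} if $\Pr_\Dcal[\Ecal]\le e^\eps\Pr_{\Dcal'}[\Ecal]+\delta$ for all neighbors $\Dcal,\Dcal'$ and all events $\Ecal$ about its output. It may output a failure symbol $\bot$.

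A random vector $\x$ with $\Sig=\Ex\x\x\trans\succ0$ is \emph{sub-Gaussian} if
\[
\Pr\big[|\u\trans\x|>t\norm\u_\Sig\big]\le2e^{-t^2/c_0^2}\qquad\text{for all $\u$ and all $t>0$},
\]
where $c_0$ is a known constant. This condition is preserved by invertible linear maps, and it holds for every centered Gaussian. We call the data \emph{random} if the records are independent copies of a pair $(\va,\vb)$ of sub-Gaussian vectors, which may depend on each other arbitrarily. We put $\A=\Ex\va\va\trans$ and $\B=\Ex\vb\vb\trans$, and we write $\Ah,\Bh$ for the corresponding sample averages.

Let $\V=[\v_1,\dots,\v_d]$ satisfy $\V\trans\B\V=\I$ and $\A\v_i=\lambda_i\B\v_i$. Let $\Pi_\vartheta$ be the $\B$-orthogonal projection onto the span of the $\v_i$ with $\lambda_i\le\vartheta$. Our error metric is meaningful whether or not there is a gap.

\begin{definition}[Accuracy]\label{def:acc}
A matrix $\W\in\R^{d\times k}$ of rank $k$ is \emph{$\alpha$-accurate} for $(\A,\B)$ if, for every $j\le k$, every $\w\in\mathrm{span}(\W^{(j)})$ and every $\rho\in(0,1)$,
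\[
\norm{\Pi_{(1-\rho)\lambda_j}\w}_\B\le\frac\alpha\rho\norm\w_\B .
\]
\end{definition}

An $\alpha$-accurate matrix satisfies both of the usual guarantees. For every $j\le k$,
\begin{equation}\label{eq:conseq}
\sin\theta_\B(\W^{(j)},\V^{(j)})\le\frac\alpha{1-\lambda_{j+1}/\lambda_j}
\qquad\text{and}\qquad
\min_{0\ne\w\in\mathrm{span}(\W^{(j)})}\frac{\w\trans\A\w}{\w\trans\B\w}\ge(1-2\alpha)\lambda_j .
\end{equation}
The first bound (for $j<d$) is immediate. For the second, if $\norm\w_\B=1$ then
\[
1-\frac{\w\trans\A\w}{\lambda_j}\le\int_0^1\norm{\Pi_{(1-\rho)\lambda_j}\w}_\B^2\,d\rho\le\int_0^1\min\{1,\alpha^2/\rho^2\}\,d\rho\le2\alpha .
\]

\section{Our Results}\label{sec:results}

We first describe the black box that we would like to have. We then implement it privately (Section~\ref{sec:solver}) and use it to compute eigenvectors (Section~\ref{sec:topk}).

\textbf{Ideal solver}: A request names a matrix $\M\in\{\Ah,\Ah^{-1},\Bh,\Bh^{-1}\}$ and has one of two forms. The request $\textsc{Sample}(\M)$ returns $k$ independent draws from $\N(0,\M)$. The request $\textsc{Apply}(\M,\W,\eta)$, where $\W\in\R^{d\times k}$ has rank $k$ and $\eta\in(0,1]$, returns
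\[
\M^{1/2}\Big(\I+\frac\eta{\sqrt d}\Gamma\Big)\M^{1/2}\W,
\]
where $\Gamma$ is a fresh $d\times d$ standard Gaussian matrix. Since $\norm\Gamma$ is about $2\sqrt d$, a request with $\M=\Bh^{-1}$ solves $k$ linear systems with relative error about $2\eta$ in the $\Bh$-norm. We call $\eta$ the noise level, and we assign noise level $1$ to \textsc{Sample}.

\subsection{Private Linear System Solver}\label{sec:solver}

For a large constant $C_0$, set
\[
K=\lceil C_0L/\eps\rceil,\qquad \ell_0=C_0dL,\qquad \tau=C_0\sqrt L,\qquad N=\lceil C_0kL\rceil .
\]
Let $\x_1,\dots,\x_n$ stand for either the $\va_i$ or the $\vb_i$. For $I\subseteq[n]$ put $\S_I=\frac1n\sum_{i\in I}\x_i\x_i\trans$. Call $I$ \emph{$t$-good} if $\x_i\x_i\trans\preceq t\S_I$ for all $i\in I$. A union of $t$-good sets is $t$-good, so there is a largest one. We find it by starting from $[n]$ and repeatedly deleting indices that violate the condition, because a violation persists in every subset.

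For $0\le j\le2K+1$, let $\ell_j=(1/\ell_0-j/n)^{-1}$ and let $I_j$ be the largest $\ell_j$-good set. Following \citet{bhs}, define weights and an initial score by
\begin{equation}\label{eq:weights}
\omega_i=\frac1K\sum_{j=K+1}^{2K}\mathbf 1[i\in I_j],
\qquad s_0=\min\Big\{K,\ \min_{0\le j\le K}\big(j+n-|I_j|\big)\Big\}.
\end{equation}
Let $\mathrm{clip}(r)$ be the point of $[-\tau,\tau]$ nearest to $r$. Let $\varphi(r)=\min\{1,\max\{0,4|r|/\tau-1\}\}$, which is $0$ for $|r|\le\tau/4$ and $1$ for $|r|\ge\tau/2$. Put
\begin{equation}\label{eq:Sg}
\S=\frac1n\sum_i\omega_i\x_i\x_i\trans,\qquad
g(\u)=\frac1n\sum_i\omega_i\x_i\,\mathrm{clip}(\x_i\trans\u),\qquad
\mathrm{cnt}(\u)=\sum_i\omega_i\varphi(\x_i\trans\u)^2 .
\end{equation}

\begin{algorithm}[h!]
\caption{\textbf{Priv}ate \textbf{Lin}ear System Solver (PrivLin)}\label{algo:solver}
\begin{algorithmic}
\STATE \textbf{Input:} a data set, and a procedure $\mathcal P$ that makes requests to the ideal solver.
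\STATE Compute \eqref{eq:weights} and \eqref{eq:Sg} for both point sets. If either has $s_0=K$ or singular $\S$, return $\bot$.
\STATE Run $\mathcal P$. In each request, let $\M$ be $\S$ or $\S^{-1}$ for the relevant point set.
\STATE Answer $\textsc{Sample}(\M)$ with $k$ draws from $\N(0,\M)$. Answer $\textsc{Apply}(\M,\W,\eta)$ as follows.
\STATE \quad 1. Draw $\h_1,\dots,\h_N\sim\N(0,\M)$. Set $\RR=(\frac1N\sum_j\W\trans\h_j\h_j\trans\W)^{1/2}$ and $\U=\W\RR^{-1}$.
\STATE \quad 2. For each column $\v$ of $\U$, compute the corresponding column $\f$ of $\F$ and a score.
\STATE \qquad\quad If $\M=\S$, then $\f=g(\v)$ and the score is $0$.
\STATE \qquad\quad If $\M=\S^{-1}$, start at $\u=0$ and repeat $\u\leftarrow\u+\S^{-1}(\v-g(\u))$ for $n^2$ steps.
\STATE \qquad\quad\quad Then $\f$ is the last iterate and the score is $\min\{K,\mathrm{cnt}(\f)\}$.
\STATE \quad 3. Let $\Q$ be the symmetric matrix with $\frac12\I\preceq\Q\preceq2\I$ that minimizes $\norm{\Q-\U\trans\F}_F$.
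\STATE \quad 4. Draw $\Y=\F+\frac\eta{\sqrt d}\M^{1/2}\G\Q^{1/2}$ with $\G$ standard Gaussian, and answer $\Y\RR$.
\STATE Let $s$ be the largest score seen, including the two initial scores.
\STATE Draw $\Theta\in[0,K/2]$ with density proportional to $\exp(-\eps|\Theta-K/4|/10)$.
\STATE \textbf{Return} the output of $\mathcal P$ if $s\le\Theta$, and $\bot$ otherwise.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:solver}
Let $\mathcal P$ be a randomized procedure that sees the data only through $T$ requests. The requests may be adaptive, but their noise levels $\eta_1,\dots,\eta_T$ are fixed in advance. Suppose that
\begin{equation}\label{eq:budget}
n\ge C\,\frac{d\sqrt k\,L^{5/2}}\eps\Big(\sum_{t=1}^T\eta_t^{-2}\Big)^{1/2}.
\end{equation}
Then PrivLin is $(\eps,\delta)$-private, and it spends polynomial time on each request. On random data it can be coupled with a run of $\mathcal P$ against the ideal solver, on the same data, so that the two outputs are equal with probability at least $1-\zeta$.
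\end{theorem}

\textbf{Remarks}:
\begin{itemize}
\item With $k=1$ and constant noise levels, the data support about $(\eps n/d)^2$ requests. At $n\approx d^{3/2}/\eps$ this is $d$ requests, the number needed to read a whole matrix.
\item PrivLin does compute with $\S$ and $\S^{-1}$ internally. What it avoids is releasing them.
\item On random data, with high probability, the loop in step 2 reaches a fixed point after one iteration.
\end{itemize}

\subsection{Top-k Setting}\label{sec:topk}

Algorithm~\ref{algo:main} is the power method with a noise variance that decreases linearly in time. Early errors are damped by later iterations, so they are allowed to be larger.

\begin{algorithm}[h!]
\caption{\textbf{Priv}ate \textbf{Gen}eralized \textbf{E}igenvectors (PrivGenE), executed through PrivLin}\label{algo:main}
\begin{algorithmic}
\STATE \textbf{Input:} $k$, accuracy $\alpha$.
\STATE $\alpha_0\leftarrow\alpha/20$; \ $T\leftarrow$ the least power of two above $C_1L/\alpha_0$; \ $\beta\leftarrow1/(C_1TL^{3/2})$, for a large constant $C_1$.
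\STATE $\W_0\leftarrow\textsc{Sample}(\Bh^{-1})$
\FOR{$t=1,\dots,T$}
\STATE $\eta_t\leftarrow\beta\sqrt{T-t+1}$; \ $\M_t\leftarrow\Ah$ if $t$ is odd, and $\M_t\leftarrow\Bh^{-1}$ if $t$ is even.
\STATE $\W_t\leftarrow\textsc{Apply}(\M_t,\W_{t-1},\eta_t)$
\ENDFOR
\STATE \textbf{Return} $\W_T$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\alpha\in(0,1/4]$ and suppose that
\begin{equation}\label{eq:n}
n\ge C\Big(\frac{d+L}{\alpha^2}+\frac{d\sqrt k\,L^6}{\alpha\eps}\Big).
\end{equation}
Then PrivGenE is $(\eps,\delta)$-private and runs in polynomial time. On random data, for any $\A,\B\succ0$, its output is $\alpha$-accurate for $(\A,\B)$ with probability at least $1-3\zeta$. In particular it satisfies \eqref{eq:conseq} for all $j\le k$.
\end{theorem}

\textbf{Remarks}:
\begin{itemize}
\item The first term of \eqref{eq:n} is needed even without privacy. So privacy is asymptotically free when $\alpha\sqrt k$ is small compared with $\eps/L^6$.
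\item Two further requests, for $\Ah\W_T$ and $\Bh\W_T$ at noise level $\beta$, give spectral approximations of $\W_T\trans\A\W_T$ and $\W_T\trans\B\W_T$ within factors $1\pm\alpha$. These let us normalize the output. By \eqref{eq:conseq} and interlacing they also give $\lambda_1,\dots,\lambda_k$ within factors $1\pm O(\alpha)$.
\end{itemize}

For PCA only the $\va_i$ are given. We draw the $\vb_i$ from $\N(0,\I)$ ourselves, and we end with the extra request $\W=\textsc{Apply}(\Ah,\W_T,\beta)$.

\begin{corollary}\label{cor:pca}
Under \eqref{eq:n} this algorithm is $(\eps,\delta)$-private. On random data with $\lambda_k>\lambda_{k+1}$, with probability at least $1-4\zeta$,
\[
\sin\theta_\I(\W,\V^{(k)})\le8\alpha\,\frac{\sqrt{\lambda_k\lambda_{k+1}}}{\lambda_k-\lambda_{k+1}} .
\]
\end{corollary}

\section{Application to CCA}\label{sec:cca}

Now a record is a centered sub-Gaussian vector $(\x,\y)\in\R^{d_1}\times\R^{d_2}$ with nonsingular covariance, and $d=d_1+d_2$. An unknown mean can be removed by taking differences of disjoint pairs of records. Let $(\phi_i,\psi_i)$ be the canonical pairs and $\sigma_i$ their correlations, with $\sigma_i=0$ for $i>\min\{d_1,d_2\}$. Fix $k\le\min\{d_1,d_2\}$ and put
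\[
\chi\defeq\frac{\sqrt{(1-\sigma_k)(1-\sigma_{k+1})}}{\sigma_k-\sigma_{k+1}} .
\]
We run PrivGenE on $\va_i=(\x_i,\y_i)$ and $\vb_i=(\x_i,-\y_i)$, so that
\[
\A=\begin{pmatrix}\Sig_{xx}&\Sig_{xy}\\\Sig_{yx}&\Sig_{yy}\end{pmatrix},\qquad
\B=\begin{pmatrix}\Sig_{xx}&-\Sig_{xy}\\-\Sig_{yx}&\Sig_{yy}\end{pmatrix}.
\]
We return the first $d_1$ rows $\W_x$ and the last $d_2$ rows $\W_y$ of its output.

\begin{theorem}\label{thm:cca}
Let $\alpha\in(0,1/4]$ and assume \eqref{eq:n}. This algorithm is $(\eps,\delta)$-private. On random data, with probability at least $1-3\zeta$, both of the following hold.
\begin{enumerate}
\item The population canonical correlations $\widetilde\sigma_j$ between $\W_x\trans\x$ and $\W_y\trans\y$ satisfy $\widetilde\sigma_j\ge\sigma_j-4\alpha(1-\sigma_j)$ for all $j\le k$.
\item If $\sigma_k>\sigma_{k+1}$, then $\sin\theta_{\Sig_{xx}}(\W_x,[\phi_1,\dots,\phi_k])\le3\alpha\chi$ and $\sin\theta_{\Sig_{yy}}(\W_y,[\psi_1,\dots,\psi_k])\le3\alpha\chi$.
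\end{enumerate}
\end{theorem}

\textbf{Remarks}:
\begin{itemize}
\item Part 1 needs no gap. Summing it over $j$ bounds the total correlation captured, which is one of the metrics in the experiments of \citet{ge}.
\item Up to a constant, $\chi$ is the factor in the non-private rate of \citet{mali}. Privacy only adds $d\sqrt k/(\eps n)$ to the term $\sqrt{d/n}$ that it multiplies.
\end{itemize}

\section{Lower Bound}\label{sec:lower}

The rates above cannot be improved, even for Gaussian data that are known to be white already. Hence not knowing the norm costs only logarithmic factors.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $k\le m/2$ and $\delta\le\eps/m$, and put $R=\sqrt{m/n}+m\sqrt k/(\eps n)$. Consider $(\eps,\delta)$-private algorithms that succeed with probability at least $0.99$ on every centered Gaussian distribution in the stated class.
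\begin{enumerate}
\item For CCA with $\Sig_{xx}=\Sig_{yy}=\I_m$ and given values $1>\sigma_k>\sigma_{k+1}\ge0$, the guarantee $\sin\theta\le r$ for the top-$k$ canonical subspace requires $r\ge c\min\{1,\chi R\}$.
\item For $\B=\I_m$ and given values $\lambda_k>\lambda_{k+1}>0$, the guarantee $\sin\theta\le r$ for the top-$k$ eigenspace requires $r\ge c\min\{1,R\sqrt{\lambda_k\lambda_{k+1}}/(\lambda_k-\lambda_{k+1})\}$.
\item For $\B=\I_m$ and $\alpha$ below an absolute constant, the second guarantee in \eqref{eq:conseq} with $j=k$ requires $n=\Omega(m/\alpha^2+m\sqrt k/(\alpha\eps))$.
\end{enumerate}
\end{theorem}

\section{Conclusion}

We have determined the sample complexity of private CCA and private generalized eigenvectors up to logarithmic factors. Replacing whitening by linear system solves, which was introduced to save time, also saves a factor $\sqrt{d/k}$ in the cost of privacy. We have not optimized the logarithms or tested the algorithm on data. We leave open heavy-tailed distributions, a private solver that runs in nearly linear time, and the rate for $n\ll d\sqrt k/\eps$ when the gap is extremely large.

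\newpage
\appendix

\section{Random Matrices and R\'enyi Divergence}\label{app:tools}

\begin{fact}[\citealp{vershynin}]\label{fact:cov}
Let $\Sh$ be the empirical second moment of $n$ independent copies of a sub-Gaussian vector in $\R^d$ with second moment $\Sig$. If $n\ge d+t$, then $\norm{\Sig^{-1/2}\Sh\Sig^{-1/2}-\I}\le C\sqrt{(d+t)/n}$ with probability at least $1-2e^{-t}$.
\end{fact}

\begin{fact}[\citealp{tropp}]\label{fact:series}
Let $\X$ be a $p\times p'$ matrix that is a linear function of independent standard Gaussians, and let $v=\max\{\norm{\Ex\X\X\trans},\norm{\Ex\X\trans\X}\}$. Then $\Pr[\norm\X\ge t]\le(p+p')e^{-t^2/(2v)}$.
\end{fact}

\begin{fact}[\citealp{sst}]\label{fact:smin}
The least singular value of a $j\times j$ standard Gaussian matrix is below $t/\sqrt j$ with probability at most $2.35\,t$.
\end{fact}

The R\'enyi divergence of order $q>1$ is $D_q(P\|P')=\frac1{q-1}\log\Ex_P(dP/dP')^{q-1}$.

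\begin{fact}[\citealp{mironov}]\label{fact:renyi}
If the $t$-th steps of two sequential processes have divergence at most $\gamma_t$ given any common history, then the processes have divergence at most $\sum_t\gamma_t$. If $D_q(P\|P')\le\gamma$ with $q\ge2$, then for every $\delta'\in(0,1)$, every function $h$ with values in $[0,1]$ and every event $\Ecal$,
\[
\Ex_Ph\le e^{\gamma+\log(1/\delta')/(q-1)}\,\Ex_{P'}h+\delta',\qquad P(\Ecal)\le\sqrt{e^\gamma P'(\Ecal)} .
\]
\end{fact}

\begin{lemma}\label{lem:gauss}
Let $P=\N(\m,\Sig)$ and $P'=\N(\m',\Sig')$. Put $\E=\Sig^{-1/2}\Sig'\Sig^{-1/2}-\I$ and $\mathrm{dist}^2(P,P')=\norm{\m-\m'}^2_{\Sig^{-1}}+\norm\E_F^2$. If $q\ge2$ and $q\norm\E\le1/2$, then $D_q(P\|P')\le q\,\mathrm{dist}^2(P,P')$.
\end{lemma}
\begin{proof}
We may assume that $\Sig=\I$. Let $e_i$ be the eigenvalues of $\E$. The closed form for Gaussians \cite{gal} is
\[
D_q(P\|P')=\frac q2(\m-\m')\trans(\I+q\E)^{-1}(\m-\m')+\frac1{2(q-1)}\sum_i\big(q\log(1+e_i)-\log(1+qe_i)\big).
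\]
Now use $\I+q\E\succeq\I/2$, together with $x-x^2\le\log(1+x)\le x$ for $|x|\le1/2$.
\end{proof}

\section{Proofs of Main Theorems}\label{app:proofs}

\subsection{Private Linear System Solver}

Put $\ell=2\ell_0$. We take the constant in \eqref{eq:budget} large compared with $C_0$, so that
\begin{equation}\label{eq:large}
n\ge10^5K\ell\qquad\text{and}\qquad T\le n^2 .
\end{equation}
Primes denote quantities computed from a neighboring data set. Let $\mu$ be the measure that puts mass $\omega_i$ at $\x_i$.

\begin{lemma}[Stable weights, after \citealp{bhs}]\label{lem:weights}
If $[n]$ is $\ell_0$-good, then all $\omega_i=1$ and $s_0=0$. Neighbors always satisfy $|s_0-s_0'|\le2$. If $s_0,s_0'<K$, then $|\mu-\mu'|$ has total mass at most $4$, and every $\x$ in the support of $\mu$ or $\mu'$ satisfies $\x\x\trans\preceq\ell\S$ and $\x\x\trans\preceq\ell\S'$.
\end{lemma}
\begin{proof}
The sets $I_j$ increase with $j$, which gives the first claim. Let $i_*$ be the index at which the neighbors differ. We have $\S_{I_j\setminus\{i_*\}}\succeq(1-\ell_j/n)\S_{I_j}$ and $\ell_j/(1-\ell_j/n)=\ell_{j+1}$. Hence
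\[
I_j\setminus\{i_*\}\subseteq I'_{j+1}.
\]
This gives $s_0'\le s_0+2$, and the reverse inequality is symmetric.

Suppose that $s_0,s_0'<K$. Then $I_{K+1}$ and $I'_{K+1}$ each miss fewer than $K$ indices. For $i\ne i_*$, the inclusion and \eqref{eq:weights} give $\omega_i-\omega_i'\le\mathbf 1[i\notin I'_{K+1}]/K$. Summing, and adding the record $i_*$, shows that the positive part of $\mu-\mu'$ has mass at most $2$. The same holds for the negative part.

By \eqref{eq:large}, $\ell_{2K}\le1.01\ell_0$. The weights equal $1$ on $I_{K+1}$ and vanish outside $I_{2K}$, so $\S\succeq(1-K\ell_{2K}/n)\S_{I_{2K}}$. Thus $\x\x\trans\preceq1.1\ell_0\S$ on the support of $\mu$. It follows that $\S'\succeq(1-2.2\ell_0/n)\S$, and so $\x\x\trans\preceq\ell\S'$ there as well. The support of $\mu'$ is treated symmetrically.
\end{proof}

In the last case of the lemma, $\S$ and $\S'$ have the same range. If they are invertible, then
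\begin{equation}\label{eq:stableS}
\norm{\M^{-1/2}\M'\M^{-1/2}-\I}_F\le\frac{4\ell}n\qquad\text{for $(\M,\M')=(\S,\S')$ and for $(\M,\M')=(\S^{-1},\S'^{-1})$.}
\end{equation}
The first case is the triangle inequality. The second follows from the first with the data sets exchanged, since $\S^{1/2}\S'^{-1}\S^{1/2}$ and $\S'^{-1/2}\S\S'^{-1/2}$ have the same eigenvalues. Likewise, for every $\u$,
\begin{equation}\label{eq:stableg}
\norm{g(\u)-g'(\u)}_{\S^{-1}}\le\Delta\defeq\frac{4\tau\sqrt\ell}n .
\end{equation}

\begin{lemma}[Stable solves]\label{lem:solve}
Suppose that $s_0,s_0'<K$ and that $\S$ is invertible. Run step 2 of Algorithm~\ref{algo:solver} with the same arbitrary vector $\v$ on both data sets. The two scores differ by at most $5$. If both are below $K$, then $\norm{\f-\f'}_{\M^{-1}}\le6\Delta$.
\end{lemma}
\begin{proof}
For $\M=\S$ this is \eqref{eq:stableg}. Let $\M=\S^{-1}$. By symmetry it is enough to assume $\mathrm{cnt}(\f)<K$ and to prove that $\norm{\f-\f'}_\S\le6\Delta$ and $\mathrm{cnt}'(\f')\le\mathrm{cnt}(\f)+5$.

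The map $g(\u)-\v$ is the gradient of a convex function $\Psi$, namely a weighted Huber loss minus $\v\trans\u$. This function is $1$-smooth in the $\S$-norm, and step 2 is gradient descent in that norm with unit step size. Each step decreases $\Psi$ by at least $\frac12\norm{\nabla\Psi}^2_{\S^{-1}}$. The update is nonexpansive, so these gradient norms do not increase. Hence
\begin{equation}\label{eq:gd}
\tfrac12n^2\norm{\nabla\Psi(\f)}_{\S^{-1}}^2\le\Psi(0)-\Psi(\f),
\end{equation}
and the same holds on the neighboring data set.

\emph{The gradient at $\f$ is small.} The points with $|\x\trans\f|\ge\tau/2$ have $\mu$-mass less than $K$. So $\norm\f_\S^2\le\tau^2/4+(K\ell/n)\norm\f_\S^2$, which gives $\norm\f_\S\le\tau$. Put $r=\norm{\nabla\Psi(\f)}_{\S^{-1}}$. By smoothness and \eqref{eq:gd}, $n^2r^2\le2r\tau+\tau^2\le r^2+2\tau^2$. Thus $r\le2\tau/n\le\Delta$, and \eqref{eq:stableg} gives $\norm{\nabla\Psi'(\f)}_{\S^{-1}}\le2\Delta$.

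\emph{The function $\Psi'$ is strongly convex near $\f$.} Let $r_0=\tau/(2\sqrt\ell)$, which exceeds $6\Delta$ by \eqref{eq:large}. On the ball $\norm{\u-\f}_\S\le r_0$, no point with $|\x\trans\f|<\tau/2$ is clipped. The other points have $\mu'$-mass at most $K+4$. So on this ball the Hessian of $\Psi'$ is at least $\S'-(K+4)\ell\S/n\succeq\S/2$. Combined with convexity outside the ball, this gives, for every $\u\ne\f$,
\begin{equation}\label{eq:ray}
\Big\langle\nabla\Psi'(\u),\frac{\u-\f}{\norm{\u-\f}_\S}\Big\rangle\ge\frac12\min\{\norm{\u-\f}_\S,r_0\}-2\Delta .
\end{equation}

\emph{The two outputs are close.} By \eqref{eq:ray}, $\Psi'$ has a minimizer $\u_*$ with $\norm{\u_*-\f}_\S\le4\Delta$. Then $\norm{\u_*}_{\S'}\le2\tau$, and smoothness gives $\Psi'(0)-\Psi'(\u_*)\le2\tau^2$. Now \eqref{eq:gd} for the neighbor gives $\norm{\nabla\Psi'(\f')}_{\S'^{-1}}\le2\tau/n$, so $\norm{\nabla\Psi'(\f')}_{\S^{-1}}\le\Delta$. Taking $\u=\f'$ in \eqref{eq:ray} shows that $\norm{\f-\f'}_\S\le6\Delta$.

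\emph{The two counts are close.} The function $\varphi$ is $(4/\tau)$-Lipschitz. The triangle inequality in $L^2(\mu)$ gives
\[
\sqrt{\mathrm{cnt}(\f')}\le\sqrt{\mathrm{cnt}(\f)}+\frac{4\sqrt n}\tau\norm{\f-\f'}_\S\le\sqrt{\mathrm{cnt}(\f)}+96\sqrt{\ell/n}\le\sqrt{\mathrm{cnt}(\f)}+\frac1{3\sqrt K}.
\]
Hence $\mathrm{cnt}(\f')\le\mathrm{cnt}(\f)+1$. Replacing $\mu$ by $\mu'$ adds at most $4$.
\end{proof}

We now compare entire runs. The \emph{transcript} consists of the coins of $\mathcal P$, the answers to \textsc{Sample}, and all the draws $\h_j$ and $\Y$. It determines every request and every matrix $\U$. In step 1, the eigenvalues of $\U\trans\M\U$ are the reciprocals of those of the empirical covariance of $N$ standard Gaussian vectors in $\R^k$. So by Fact~\ref{fact:cov}, on any data set that passes the initial check,
\begin{equation}\label{eq:normalized}
\tfrac12\I\preceq\U\trans\M\U\preceq2\I\quad\text{in all requests, except with probability $\min\{\delta,\zeta\}/3$.}
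\end{equation}

Fix neighbors $\Dcal,\Dcal'$ that both pass the initial check. We \emph{stop} a transcript just after step 1 of a request in two cases. The stop is of type 1 if some column of $\U$ has score $K$ on $\Dcal$ or on $\Dcal'$. Otherwise it is of type 2 if $\U\trans\M\U\not\preceq4\I$, where $\M$ is computed from $\Dcal$. The same rule applies whichever data set generates the transcript. Let $P$ and $P'$ be the laws of the stopped transcript on $\Dcal$ and on $\Dcal'$.

\begin{lemma}\label{lem:transcript}
For $q=1+4\log(3/\delta)/\eps$ we have $D_q(P\|P')\le\eps/4$.
\end{lemma}
\begin{proof}
Fix a history that has not been stopped. The next draw is Gaussian on both data sets, and we bound the quantity $\mathrm{dist}^2$ of Lemma~\ref{lem:gauss}. For \textsc{Sample} and for step 1, \eqref{eq:stableS} gives $\mathrm{dist}^2\le N(4\ell/n)^2$.

In step 4 the mean is $\F$ and the covariance is $(\eta^2/d)\,\Q\otimes\M$. Lemma~\ref{lem:solve} gives $\norm{\M^{-1/2}(\F-\F')}_F\le6\Delta\sqrt k$, so the means contribute at most $72dk\Delta^2/\eta^2$. Projection onto a convex set is nonexpansive, and $\norm{\M^{1/2}\U}\le2$. Therefore
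\[
\norm{\Q-\Q'}_F\le\norm{\U\trans(\F-\F')}_F\le12\Delta\sqrt k .
\]
Write $\E_Q=\Q^{-1/2}\Q'\Q^{-1/2}-\I$, and define $\E_M$ in the same way. The relative change in the covariance is $\E=\I_k\otimes\E_M+\E_Q\otimes(\I_d+\E_M)$, and
\[
\norm\E_F\le\sqrt k\cdot\frac{4\ell}n+24\Delta\sqrt k\cdot2\sqrt d .
\]
We have $\ell=O(dL)$, $N=O(kL)$ and $\Delta^2=O(dL^2/n^2)$. So request $t$ contributes $O(d^2kL^3/(\eta_t^2n^2))$ in total. By \eqref{eq:budget}, these bounds sum to at most $1/(4q^2)$. In particular Lemma~\ref{lem:gauss} applies to every draw, and Fact~\ref{fact:renyi} gives $D_q(P\|P')\le1/(4q)\le\eps/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:solver}]
The running time is clear from the description of the algorithm.

\emph{Privacy.} Fix neighbors $\Dcal,\Dcal'$. If one of their initial scores equals $K$, then both data sets have an initial score of at least $K-2>K/2$, and both runs return $\bot$. Otherwise, by Lemma~\ref{lem:weights}, both pass the initial check or both fail it. Assume that both pass.

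Fix an event $\Ecal$ about the output. For a stopped transcript, let $h$ be the conditional probability of $\Ecal$ on $\Dcal$, and let $h'$ be the same on $\Dcal'$. After a stop of type 2 we set $h=h'=0$ instead. We claim that $h\le e^{\eps/2}h'+\delta/3$.

After a stop of type 1, both data sets have a score of at least $K-5>K/2$. Both runs return $\bot$, so $h=h'$. On a complete transcript, $|s-s'|\le5$. The density of $\Theta-s$ is then at most $e^{\eps/2}$ times that of $\Theta-s'$, except on an interval of length at most $5$ at one end of its support. That interval has probability $O(e^{-\eps K/40})\le\delta/3$. This proves the claim.

By \eqref{eq:normalized}, a stop of type 2 has $P$-probability at most $\delta/3$. Lemma~\ref{lem:transcript} and Fact~\ref{fact:renyi} now give
\[
\Pr\nolimits_\Dcal[\Ecal]\le\Ex_P\min\{1,e^{\eps/2}h'\}+\tfrac23\delta\le e^\eps\,\Ex_{P'}h'+\delta\le e^\eps\Pr\nolimits_{\Dcal'}[\Ecal]+\delta .
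\]

\emph{Accuracy.} For either point set, let $\Sig$ and $\Sh$ be the population and sample second moments. Let $\Gcal$ be the event that both point sets satisfy $\frac12\Sig\preceq\Sh\preceq2\Sig$ and $\max_i\norm{\x_i}^2_{\Sig^{-1}}\le\ell_0/2$. By Fact~\ref{fact:cov} and a union bound over the coordinates of the vectors $\Sig^{-1/2}\x_i$, we have $\Pr[\Gcal]\ge1-\zeta/3$. On $\Gcal$ the set $[n]$ is $\ell_0$-good, so $\S=\Sh$ and $s_0=0$.

Say that a request \emph{exposes} record $i$ if some column $\v$ of $\U$ has $|\x_i\trans\u|>\frac\tau8\norm\v_\M$. Here $\u=\v$ if $\M=\Sh$, and $\u=\Sh^{-1}\v$ if $\M=\Sh^{-1}$. Call a request \emph{clean} if it exposes no record and $\frac12\I\preceq\U\trans\M\U\preceq2\I$. Every \textsc{Sample} request counts as clean.

In a clean request on $\Gcal$ we have $|\x_i\trans\u|\le\tau/4$ for all $i$ and all columns. So $g(\u)=\Sh\u$, and the loop in step 2 is stationary after its first iteration. Hence $\F=\M\U$, all scores are $0$, and $\Q=\U\trans\M\U$. The answer is $\M\W+\frac\eta{\sqrt d}\M^{1/2}\G\Q^{1/2}\RR$. The rows of $\G\Q^{1/2}\RR$ are independent with covariance $\RR\Q\RR=\W\trans\M\W$, as are the rows of $\Gamma\M^{1/2}\W$. Thus the answer has exactly the ideal law. We can therefore couple the two run so that their outputs agree whenever $\Gcal$ holds and all requests are clean.

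In view of \eqref{eq:normalized}, it remains to bound the probability of the event $\Ecal_i$ that the first unclean request exposes $i$. Fix $\Dcal\in\Gcal$, and let $\Dcal'$ be $\Dcal$ with record $i$ replaced by zero. By Lemma~\ref{lem:weights}, $\Dcal'$ passes the initial check. A request that is clean for $\Dcal$ causes no stop, since its scores on $\Dcal'$ are at most $5$. So $\Ecal_i$ is an event about the stopped transcript. Lemma~\ref{lem:transcript} and Fact~\ref{fact:renyi} give $P(\Ecal_i)\le2\sqrt{P'(\Ecal_i)}$.

Let $\Sh_{-i}=\Sh-\x_i\x_i\trans/n$. On $\Gcal$ we have $\Sh_{-i}\succeq\Sig/4\succeq\Sh/8$. Put $\w=\v$ for a product and $\w=\Sh_{-i}^{-1}\v$ for a solve. In both cases $|\x_i\trans\u|\le|\x_i\trans\w|$, by the Sherman--Morrison formula in the second case. In both cases also $\norm\w_\Sig^2\le32\norm\v_\M^2$. So on $\Gcal$, exposure implies
\[
|\x_i\trans\w|>\frac\tau{48}\norm\w_\Sig .
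\]
In the run on $\Dcal'$, each of the at most $kT$ vectors $\w$ is a function of the other records and of the coins (take $\w=0$ where it is undefined). It is therefore independent of record $i$. Averaging over the data gives $\Ex[\mathbf 1_\Gcal P'(\Ecal_i)]\le2kT\exp(-\tau^2/(48c_0)^2)$. By Jensen's inequality and a union bound,
\[
\Pr\Big[\Gcal\cap\bigcup_i\Ecal_i\Big]\le2n\sqrt{2kT\exp\big(-\tau^2/(48c_0)^2\big)}\le\frac\zeta3 ,
\]
where we used $kT\le n^3$ and $\tau=C_0\sqrt L$. The three failure probabilities sum to at most $\zeta$.
\end{proof}

\subsection{Top-k Setting}

We first analyze Algorithm~\ref{algo:main} against the ideal solver, with the data held fixed. By \eqref{eq:n} we have $d,T,1/\alpha_0\le n$. In particular $H\defeq\log_2T+2\le4L$.

Choose $\Vh$ with $\Vh\trans\Bh\Vh=\I$ and $\Vh\trans\Ah\Vh=\Lh=\mathrm{diag}(\lh_1,\dots,\lh_d)$, in decreasing order. By rotational invariance of $\Gamma$, an ideal answer has the law of $\X(\I+\eta\Gamma/\sqrt d)\X\trans\W$ for any square $\X$ with $\X\X\trans=\M$. We take $\X=\Vh^{-\top}\Lh^{1/2}$ for $\Ah$ and $\X=\Vh$ for $\Bh^{-1}$. Then
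\begin{equation}\label{eq:Phi}
\W_T=\Vh\Phi\Y_0,\qquad \Phi=(\I+\E_T)\Lh^{1/2}\cdots(\I+\E_1)\Lh^{1/2},\qquad \E_t=\frac{\eta_t}{\sqrt d}\Gamma_t ,
\end{equation}
where $\Y_0,\Gamma_1,\dots,\Gamma_T$ are independent standard Gaussian matrices.

The next lemma is the core of the analysis. It holds for all trajectories at once, including those chosen after the noise is seen.

\begin{lemma}[Two-sided bound]\label{lem:traj}
Fix $\vartheta>0$ and $r$ such that $\lh_i\ge\vartheta$ for $i\le r$ and $\lh_i\le\vartheta$ for $i>r$. Put $\D=(\Lh/\vartheta)^{1/2}$. For $\y\in\R^d$, let $\y^+$ be its first $r$ coordinates, $\y^-$ the remaining ones, and $\y^{\ge i}$ the coordinates $i,\dots,d$.

With probability at least $1-\zeta/(4d)$, every sequence with $\y_t=(\I+\E_t)\D\y_{t-1}$ for $t=1,\dots,T$ satisfies the following, where $\xi=(\y_T^+,\y_0^-)$:
\[
\norm{\y_0^+}\le\sqrt{2H}\,\norm\xi,\qquad\text{and}\qquad
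\norm{\y_T^{\ge i}}\le\norm{\y_0^-}+\frac{\alpha_0}{4(1-\lh_i/\vartheta)}\norm\xi\quad\text{whenever }\lh_i<\vartheta .
\]
\end{lemma}
\begin{proof}
Consider a series $\X=\sum_t\P_t\E_t\RR_t$, where $\P_t$ and $\RR_t$ are fixed matrices of dimensions at most $2dT$. We have $\Ex\X\X\trans=\sum_t\frac{\eta_t^2}d\mathrm{tr}(\RR_t\RR_t\trans)\P_t\P_t\trans$, where $\RR_t\RR_t\trans$ is $d\times d$, and a symmetric formula for $\Ex\X\trans\X$. By Fact~\ref{fact:series}, except with probability $\zeta/(8d^2)$,
\begin{equation}\label{eq:series}
\norm\X\le C\sqrt L\,\Big(\sum_t\eta_t^2\norm{\P_t}^2\norm{\RR_t}^2\Big)^{1/2}
\end{equation}
with an absolute constant $C$. We use this bound for at most $d+1$ series.

Let $\u_t=\D\y_{t-1}$ and $\e_t=\E_t\u_t$, so that $\y_t=\u_t+\e_t$. Write $\D=\D_+\oplus\D_-$, with $\D_+\succeq\I$ and $\D_-\preceq\I$. Solving the recurrence forward in the second block and backward in the first gives
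\begin{equation}\label{eq:green}
\u_t^-=\D_-^t\y_0^-+\sum_{s<t}\D_-^{t-s}\e_s^-,\qquad
\u_t^+=\D_+^{t-T}\y_T^+-\sum_{s\ge t}\D_+^{t-s}\e_s^+ .
\end{equation}

We attach a vector $\m_J\in\R^d$ to each of the $2T-1$ dyadic intervals $J\subseteq\{1,\dots,T\}$. For a singleton, $\m_{\{t\}}=(\e_t^+,0)$. If $J$ has left half $J_1$ and right half $J_2$, let $t_J=\max J_1$ and put
\[
\m_J^-=\sum_{s\in J_1}\D_-^{t_J-s}\e_s^-,\qquad \m_J^+=\sum_{s\in J_2}\D_+^{t_J-s}\e_s^+ .
\]
Two distinct times lie in opposite halves of exactly one $J$. So \eqref{eq:green} becomes
\[
\u_t^-=\D_-^t\y_0^-+\sum_{J:\,t\in J_2}\D_-^{t-t_J}\m_J^-,\qquad
\u_t^+=\D_+^{t-T}\y_T^+-\m_{\{t\}}^+-\sum_{J:\,t\in J_1}\D_+^{t-t_J}\m_J^+ .
\]
In these formulas $\D_-$ has only nonnegative exponents and $\D_+$ has only nonpositive ones. Hence every matrix that appears has norm at most $1$. Each time lies in $H-1$ dyadic intervals. Stacking the vectors $\m_J$ into one vector $\m$, we can therefore write
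\[
\m=\sum_t\P_t\e_t,\qquad \u_t=\RR_t\binom\xi\m,\qquad \norm{\P_t}^2,\norm{\RR_t}^2\le H .
\]
The matrices $\P_t$ and $\RR_t$ depend only on $\D$, $r$ and $T$.

It follows that $\m=\X\binom\xi\m$ with $\X=\sum_t\P_t\E_t\RR_t$. Since $\sum_t\eta_t^2\le\beta^2T^2$, the bound \eqref{eq:series} gives $\norm\X\le C\sqrt LH\beta T\le4C/C_1\le1/2$. Thus $\norm\m\le\frac12(\norm\xi+\norm\m)$. So $\norm\m\le\norm\xi$, and $\binom\xi\m$ has norm at most $\sqrt2\norm\xi$. The first claim follows from $\y_0^+=\D_+^{-1}\u_1^+$.

For the second claim, let $\D_i$ be the matrix formed by rows $i,\dots,d$ of $\I$. Then
\[
\y_T^{\ge i}=\D_i\D^T\y_0+\Big(\sum_t\D_i\D^{T-t}\E_t\RR_t\Big)\binom\xi\m .
\]
The first term has norm at most $\norm{\y_0^-}$. With $x=\lh_i/\vartheta<1$ we have
\[
\sum_t\eta_t^2\norm{\D_i\D^{T-t}}^2\le\beta^2\sum_{s\ge1}sx^{s-1}=\frac{\beta^2}{(1-x)^2}.
\]
By \eqref{eq:series}, the second term has norm at most $C\sqrt{2LH}\,\beta\norm\xi/(1-x)$. Finally, $C\sqrt{2LH}\,\beta\le\alpha_0/4$ when $C_1$ is large.
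\end{proof}

\begin{lemma}\label{lem:ideal}
Against the ideal solver, $\W_T$ is $2\alpha_0$-accurate for $(\Ah,\Bh)$ with probability at least $1-\zeta$.
\end{lemma}
\begin{proof}
Fix $j\le k$. We first show that every vector in the span of $\Y_0^{(j)}$ grows quickly. Apply Lemma~\ref{lem:traj} with $\vartheta=\lh_j$ and $r=j$. On the $j$-dimensional space of vectors with $\y_0^-=0$, its first claim gives $\norm{\Phi\y_0}\ge\lh_j^{T/2}\norm{\y_0}/\sqrt{2H}$. So the $j$-th singular value of $\Phi$ is at least $\lh_j^{T/2}/\sqrt{2H}$.

Let the columns of $\mat O$ be the top $j$ right singular vectors of $\Phi$. They are independent of $\Y_0$, so $\mat O\trans\Y_0^{(j)}$ is a $j\times j$ standard Gaussian matrix. Take $t=\zeta/(16d)$. By Fact~\ref{fact:smin} and Markov's inequality, except with probability $\zeta/(4d)$, this matrix has least singular value at least $t/\sqrt d$ and $\norm{\Y_0}_F\le d/\sqrt t$. Then, for an absolute constant $C$,
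\begin{equation}\label{eq:growth}
\norm{\Phi\y_0}\ge e^{-CL}\,\lh_j^{T/2}\norm{\y_0}\qquad\text{for all }\y_0\in\mathrm{span}(\Y_0^{(j)}).
\end{equation}

Now apply Lemma~\ref{lem:traj} again, with $\vartheta=(1-\alpha_0)\lh_j$. For $\y_0$ as in \eqref{eq:growth}, the endpoint $\y_T=\vartheta^{-T/2}\Phi\y_0$ satisfies
\[
\norm{\y_T}\ge e^{\alpha_0T/2-CL}\norm{\y_0}\ge\norm{\y_0}/\alpha_0 .
\]
In particular $\norm\xi\le2\norm{\y_T}$. Suppose that $\rho\ge2\alpha_0$ and $\lh_i\le(1-\rho)\lh_j$. Then $1-\lh_i/\vartheta\ge\rho/2$, and the second claim of the lemma gives
\[
\norm{\y_T^{\ge i}}\le\Big(\alpha_0+\frac{\alpha_0}\rho\Big)\norm{\y_T}\le\frac{2\alpha_0}\rho\norm{\y_T}.
\]
By \eqref{eq:Phi}, this is the inequality of Definition~\ref{def:acc}. For $\rho<2\alpha_0$ that inequality is trivial. A union bound over $j$ completes the proof.
\end{proof}

We pass from the sample to the population with a Sylvester equation, as in relative perturbation theory \cite{li}.

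\begin{lemma}\label{lem:pop}
Suppose that $\norm{\A^{-1/2}\Ah\A^{-1/2}-\I}\le\alpha_0$ and $\norm{\B^{-1/2}\Bh\B^{-1/2}-\I}\le\alpha_0$, where $\alpha_0\le1/80$. If $\W$ is $2\alpha_0$-accurate for $(\Ah,\Bh)$, then it is $20\alpha_0$-accurate for $(\A,\B)$.
\end{lemma}
\begin{proof}
Fix $j$ and $\rho$. We may assume that $\rho\ge8\alpha_0$. Put $\vartheta=(1-\rho)\lambda_j$ and $\vartheta'=(1-\rho/2)\lambda_j$. Let $\V_-$ and $\Lambda_-$ hold the population eigenpairs with eigenvalues at most $\vartheta$. Let $\Vh_+$ and $\Lh_+$ hold the sample eigenpairs with eigenvalues above $\vartheta'$. Since $\V_-\trans\A=\Lambda_-\V_-\trans\B$ and $\Ah\Vh_+=\Bh\Vh_+\Lh_+$, the matrix $\X=\V_-\trans\B\Vh_+$ satisfies
\[
\X=\Lambda_-\X\Lh_+^{-1}+\V_-\trans(\Ah-\A)\Vh_+\Lh_+^{-1}-\V_-\trans(\Bh-\B)\Vh_+ .
\]
We have $\norm{\A^{1/2}\V_-}\le\sqrt\vartheta$, $\norm{\A^{1/2}\Vh_+\Lh_+^{-1}}\le2/\sqrt{\vartheta'}$ and $\norm{\B^{1/2}\Vh_+}\le2$. So each of the last two terms has norm at most $2\alpha_0$, and
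\[
\norm\X\le\frac{4\alpha_0}{1-\vartheta/\vartheta'}\le\frac{8\alpha_0}\rho .
\]

Write $\w\in\mathrm{span}(\W^{(j)})$ as a $\Bh$-orthogonal sum $\w_++\w_-$ with $\w_+\in\mathrm{span}(\Vh_+)$. The bound on $\X$ gives $\norm{\Pi_\vartheta\w_+}_\B\le(8\alpha_0/\rho)\norm\w_{\Bh}$. By the Courant--Fischer theorem, $\lh_j\ge(1-2\alpha_0)\lambda_j$, so $\vartheta'\le(1-\rho/4)\lh_j$. Accuracy for the sample pair then gives $\norm{\w_-}_{\Bh}\le(8\alpha_0/\rho)\norm\w_{\Bh}$. The $\B$-norm and the $\Bh$-norm agree within a factor $1.1$, and adding the two bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every answer is a nondegenerate Gaussian matrix, so all requests have rank $k$ almost surely. The noise levels are at most $1$. Including the initial \textsc{Sample},
\[
1+\sum_t\eta_t^{-2}=1+\beta^{-2}\sum_{s=1}^T\frac1s=O(L^6/\alpha^2).
\]
So \eqref{eq:n} implies \eqref{eq:budget}. Theorem~\ref{thm:solver} gives privacy and the running time, and it couples the algorithm with an ideal run. By Fact~\ref{fact:cov}, the hypothesis of Lemma~\ref{lem:pop} fails with probability at most $\zeta$. The coupling and Lemma~\ref{lem:ideal} also fail with probability at most $\zeta$ each. If none of the three fails, the output is $\alpha$-accurate.
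\end{proof}

We use the following observation in the next two proofs:
\begin{equation}\label{eq:trivial}
\text{if $\alpha\le1/4$ and $\alpha/\rho>1/2$, then $\rho<1/2$, and hence $3\alpha\sqrt{1-\rho}/\rho>1$.}
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:pca}]
The extra request at most doubles $\sum_t\eta_t^{-2}$, so Theorem~\ref{thm:solver} still applies. By Facts~\ref{fact:cov} and~\ref{fact:series}, except with an additional probability $\zeta$, its ideal answer is $\A^{1/2}(\I+\E)\A^{1/2}\W_T$ for some $\E$ with $\norm\E\le\alpha$.

Put $\rho=1-\lambda_{k+1}/\lambda_k$. The claimed bound is $8\alpha\sqrt{1-\rho}/\rho$, so by \eqref{eq:trivial} we may assume that $\alpha/\rho\le1/2$. Then each vector in the span of $\W_T$ makes an angle with the top-$k$ eigenspace whose tangent is at most $t=2\alpha/\rho\le1$. Multiplying by $\A^{1/2}$ does not increase this tangent. Multiplying by $\I+\E$ raises it to at most $(t+2\alpha)/(1-2\alpha)\le8\alpha/\rho$. The last factor $\A^{1/2}$ multiplies it by at most $\sqrt{1-\rho}$.
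\end{proof}

\subsection{CCA Setting}

\begin{proof}[Proof of Theorem~\ref{thm:cca}]
The vector $\vb$ is an invertible linear image of $\va$, so Theorem~\ref{thm:main} applies. Assume that its output $\W$ is $\alpha$-accurate. The last answer is a nondegenerate Gaussian matrix, so $\W_x$ and $\W_y$ have rank $k$ almost surely.

Let $\D=(\A+\B)/2=\mathrm{diag}(\Sig_{xx},\Sig_{yy})$. The pair $(\A,\B)$ has an eigenbasis that is orthogonal for $\A$, $\B$ and $\D$. It consists of the vectors $(\phi_i,\pm\psi_i)$, to which we assign the value $\sigma=\pm\sigma_i$, and of $|d_1-d_2|$ further vectors with $\sigma=0$. A basis vector $\v$ with value $\sigma$ has eigenvalue $(1+\sigma)/(1-\sigma)$, and it satisfies $\norm\v_\B^2=(1-\sigma)\norm\v_\D^2$.

\emph{Part 1.} The same description applies to the restriction of $(\A,\B)$ to $\mathrm{span}(\W_x)\times\mathrm{span}(\W_y)$, with $\widetilde\sigma_i$ in place of $\sigma_i$. This subspace contains the span of $\W^{(j)}$. The Courant--Fischer theorem and \eqref{eq:conseq} give
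\[
\frac{1+\widetilde\sigma_j}{1-\widetilde\sigma_j}\ge(1-2\alpha)\frac{1+\sigma_j}{1-\sigma_j}.
\]
Add $1$ on the left and $1-2\alpha$ on the right. We get $1-\widetilde\sigma_j\le(1-\sigma_j)/(1-2\alpha)\le(1+4\alpha)(1-\sigma_j)$.

\emph{Part 2.} Put $\rho=(\sigma_k-\sigma_{k+1})/(1-\sigma_{k+1})$, so that $\chi=\sqrt{1-\rho}/\rho$. We have
\[
1-\frac{\lambda_{k+1}}{\lambda_k}\ge\frac{2(\sigma_k-\sigma_{k+1})}{(1+\sigma_k)(1-\sigma_{k+1})}\ge\rho .
\]
By \eqref{eq:trivial} we may assume that $\alpha/\rho\le1/2$. Write a nonzero $\w\in\mathrm{span}(\W)$ as $\v+\e$, where $\v$ lies in the span of the $(\phi_i,\psi_i)$ with $i\le k$, and $\e$ lies in the span of the other basis vectors. By \eqref{eq:conseq}, $\norm\e_\B\le(2\alpha/\rho)\norm\v_\B$. Hence
\[
\norm\e_\D\le\frac{\norm\e_\B}{\sqrt{1-\sigma_{k+1}}}\le\frac{2\alpha}\rho\sqrt{\frac{1-\sigma_k}{1-\sigma_{k+1}}}\,\norm\v_\D=2\alpha\chi\norm\v_\D .
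\]
The first block $\v_x$ of $\v$ lies in the span of $\phi_1,\dots,\phi_k$, and $\norm{\v_x}_{\Sig_{xx}}=\norm\v_\D/\sqrt2$. So the sine of the angle between $\w_x$ and $\v_x$ is at most $\norm{\e_x}_{\Sig_{xx}}/\norm{\v_x}_{\Sig_{xx}}\le2\sqrt2\,\alpha\chi$. The second view is symmetric.
\end{proof}

\subsection{Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Instances.} For $\Z\in\R^{(m-k)\times k}$, let $\P_\Z$ be the orthogonal projection onto the span of $\X=\binom{\I}{\Z}$, which we call the graph of $\Z$. For part 2 take $\A=\lambda_{k+1}\I+(\lambda_k-\lambda_{k+1})\P_\Z$. For part 1 take $\Sig_{xy}=\sigma_{k+1}\I+(\sigma_k-\sigma_{k+1})\P_\Z$. Then the vectors $(\x\pm\y)/\sqrt2$ are independent, with covariances $\I\pm\Sig_{xy}$.

In both cases the target subspace is the graph of $\Z$. A record consists of independent Gaussian blocks with covariances of the form $\Sig=u\P_\Z+u'(\I-\P_\Z)$. Let $\iota^2$ be the sum of $(u-u')^2/(uu')$ over the blocks. In part 1, $\iota\le\sqrt2/\chi$. In part 2, $\iota=(\lambda_k-\lambda_{k+1})/\sqrt{\lambda_k\lambda_{k+1}}$. It suffices to show that $0<r\le10^{-5}$ implies $r=\Omega(R/\iota)$.

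\emph{Fisher information.} Let $\s_i$ be the gradient in $\Z$ of the log-likelihood of record $i$. It has mean zero given $\Z$. The derivative of $\P_\Z$ in a direction $\dot\Z$ is $(\I-\P_\Z)\dot\X\X^\dagger$ plus its transpose, and the pseudoinverse satisfies $\norm{\X^\dagger}\le1$. Therefore
\begin{equation}\label{eq:fisher}
\Ex\big[\langle\dot\Z,\s_i\rangle^2\mid\Z\big]=\sum_{\text{blocks}}\tfrac12\norm{\Sig^{-1/2}\dot\Sig\Sig^{-1/2}}_F^2\le\iota^2\norm{\dot\Z}_F^2 .
\end{equation}
Put $p=k(m-k)\ge km/2$. Summing \eqref{eq:fisher} over a basis gives $\Ex\norm{\s_i}_F^2\le p\iota^2$.

\emph{A correlated estimate.} Draw $\Z=v\G$, where $\G$ is standard Gaussian and $v=100r/\sqrt m$. Let $\mathrm{proj}$ be the projection onto the Frobenius ball of radius $\sqrt p$. If the algorithm outputs the graph of some $\widehat\Z$, put $\widehat\G=\mathrm{proj}(\widehat\Z/v)$. Otherwise put $\widehat\G=0$.

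Since $\Ex\norm\G\le\sqrt{m-k}+\sqrt k\le\sqrt{2m}$, Markov's inequality gives $\Pr[\norm\Z>1]\le0.01$. Suppose that $\norm\Z\le1$ and that the algorithm succeeds. Its output then makes an angle of at most $\pi/4+\arcsin r<\arctan2$ with the graph of $0$, so it is a graph with $\norm{\widehat\Z}\le2$. The identity
\[
\sin\theta=\norm{(\I+\Z\Z\trans)^{-1/2}(\widehat\Z-\Z)(\I+\widehat\Z\trans\widehat\Z)^{-1/2}}
\]
gives $\norm{\widehat\Z-\Z}\le\sqrt{10}\,r$. Hence $\norm{\widehat\G-\mathrm{proj}(\G)}_F^2\le10kr^2/v^2\le0.002p$. With the remaining probability, which is at most $0.02$, this squared distance is at most $4p$.

Using $\min\{x^2,x\}\ge x-1/4$ and $\Ex\norm\G_F\ge\sqrt{2p/\pi}$, we get $\Ex\langle\mathrm{proj}(\G),\G\rangle\ge0.54p$. The Cauchy--Schwarz inequality then gives $\Ex\langle\widehat\G,\G\rangle\ge(0.54-\sqrt{0.082})p\ge p/4$.

The map $\G\mapsto\Ex[\widehat\G\mid\G]$ is smooth and bounded, and by \eqref{eq:fisher} its derivative is bounded. Gaussian integration by parts gives
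\begin{equation}\label{eq:stein}
\frac p4\le\Ex\langle\widehat\G,\G\rangle=v\sum_{i=1}^n\Ex\langle\widehat\G,\s_i\rangle .
\end{equation}

\emph{The statistical term.} The $\s_i$ are independent given $\Z$, so the right side of \eqref{eq:stein} is at most $v\sqrt p\cdot\iota\sqrt{np}$. Thus $v\ge1/(4\iota\sqrt n)$, which means that $r=\Omega(\sqrt{m/n}/\iota)$.

\emph{The privacy term.} Let $\widehat\G'$ be the estimate obtained after replacing record $i$ by an independent copy. Put $X=\langle\widehat\G,\s_i\rangle$ and $X'=\langle\widehat\G',\s_i\rangle$. Given $\Z$, the matrix $\widehat\G'$ is independent of $\s_i$. So $\Ex X'=0$, and \eqref{eq:fisher} gives $\Ex|X'|\le\iota\sqrt p$.

Condition on $\Z$ and on both data sets. Then $X$ and $X'$ lie in $[-b,b]$, where $b=\sqrt p\norm{\s_i}_F$. Integrating the privacy inequality over tail events gives $\Ex X_+\le e^\eps\Ex X'_++\delta b$ and $\Ex X_-\ge e^{-\eps}\Ex X'_--\delta b$ for the positive and negative parts. Removing the conditioning,
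\[
\Ex X\le\Ex X'+2\eps\,\Ex|X'|+2\delta\,\Ex b\le2\eps\iota\sqrt p+2\delta\iota p\le4\eps\iota\sqrt p ,
\]
where we used $\delta\sqrt p\le\delta m\le\eps$. By \eqref{eq:stein}, $v\ge\sqrt p/(16\eps n\iota)$. Hence $r=\Omega(m\sqrt k/(\eps n\iota))$. This proves parts 1 and 2.

\emph{Part 3.} Let $c\le1$ be the constant just obtained. Use the instances of part 2 with $\lambda_k=1$ and $\lambda_{k+1}=1-\rho$, where $\rho=8\alpha/c^2$. For small $\alpha$ we have $\rho\le1/2$. A unit vector at angle $\theta$ from the target has Rayleigh quotient $1-\rho\sin^2\theta$. So the assumed guarantee implies $\sin\theta\le\sqrt{2\alpha/\rho}=c/2$. Part 2 then forces $R\sqrt{1-\rho}/\rho\le1/2$. Thus $R=O(\alpha)$, which is the claim.
\end{proof}

\end{document}
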